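# Size Constrained 2-Clustering on the Line: An Elementary Proof of Polynomial Time Solvability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertoni, Goldwurm, Lin and Saccà proved that size constrained 2-clustering in dimension 1, with norm $L_p$, can be solved exactly in polynomial time, even when the integer $p$ is given in unary as part of the input. We give a short self-contained proof, in which:

(*i*) a monotonicity remark replaces the separation theory;

(*ii*) the characteristic polynomial of one integer matrix replaces Canny's Gap Theorem;

(*iii*) the algorithm reduces to four binary searches on the cost function and one comparison.

We also recover their separation theorem and the String Property in a few lines.

**Keywords:** clustering, size constraints, exact algorithms, root bounds

**Mathematics Subject Classification:** 68Q25, 68T10

## 1. Introduction

Distance clustering asks for a partition of a finite set of points into groups, each concentrated around a centre. In the *size constrained* version, the number of points in each group is prescribed. On the real line, optimal clusters consist of consecutive points. This *String Property* is due to Fisher [6] for the Euclidean norm and to Novick [11] for every $p>1$, in both cases without constraints.

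Bertoni, Goldwurm, Lin and Saccà [2] extended it to prescribed sizes. They showed that the constrained problem is NP-hard if either the dimension or the number of clusters is unbounded. Their main algorithmic result [2, Theorem 11] is that the case of two clusters on the line is solvable in polynomial time for integer $p$ written in unary. The difficulty is that the costs to be compared are algebraic numbers, which may be extremely close. Lin [8] treated every fixed dimension by means of real algebraic geometry, and specialized algorithms for the plane with $p=1,2$ appear in [9].

The proof in [2], which is the simplest earlier one we know, has three stages. First, a strict separation theorem in $\mathbb R^d$ leaves two candidate solutions. Next, the difference of their costs is described by a system of five polynomial equations and bounded away from zero by Canny's Gap Theorem [5], a result of multivariate elimination theory. Finally, each centroid is located between two data points, and the corresponding polynomials are computed and evaluated at approximate roots.

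In this paper we keep the plan of comparing two candidates with sufficient precision, and simplify each stage. Only *one* optimal solution is wanted, so strict separation is unnecessary. Each centroid satisfies an equation in one variable, so linear algebra suffices for the gap. The polynomials occur only in the analysis, and the algorithm never constructs them. The proof uses nothing beyond basic facts on convex functions and eigenvalues.

The underlying ideas are classical. Proposition 1 is the monotone assignment principle for convex costs (see [7], and [1] for least-squares assignments with prescribed sizes). Lemma 2 is an inequality of Liouville type. Such inequalities are usually proved with conjugates of algebraic integers, and are used for exact sign tests in [3, 4]. The matrix in our proof comes from the textbook argument that algebraic integers form a ring [10, Chapter 2]. Our contribution is the shorter route to the theorem.

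Section 2 fixes the notation, and Sections 3 and 4 contain the whole proof. Section 5, on which that proof does not depend, returns to the separation results of [2].

## 2. Definitions and preliminaries

Let $p\ge1$ and let $X\subset\mathbb R^d$ be finite. For a nonempty $Y\subseteq X$, called a *cluster*, put
$$F_Y(t)=\sum_{y\in Y}\|t-y\|_p^p,\qquad W(Y)=\min_{t\in\mathbb R^d}F_Y(t).$$
A minimizer $C_Y$ is a *centroid* of $Y$. The *cost* $W(\pi)$ of a partition $\pi$ of $X$ is the sum of $W(Y)$ over its clusters. A partition is *optimal* if it has least cost among those with the prescribed cluster sizes.

The function $F_Y$ is convex. For $p>1$ it is strictly convex and differentiable. If $d=1$, it decreases to the left of $\min Y$ and increases to the right of $\max Y$, so $C_Y\in[\min Y,\max Y]$.

**Definition 1. (Uniform 2-SCC-1)**
An instance consists of a set $X$ of positive integers $x_1<\dots<x_n$ in binary, an integer $s$ with $0<s<n$, and an integer $p\ge1$ in unary. The task is to output an optimal partition of $X$ into two clusters of sizes $s$ and $n-s$.

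The definition in [2] takes $p>2$, the cases $p=1,2$ being treated separately there.

For two centres $a,b$, write $g(x)=\|x-a\|_p^p-\|x-b\|_p^p$. Every nonempty proper subset $S$ of $X$ then satisfies
$$W(S)+W(X\setminus S)\ \le\ F_S(a)+F_{X\setminus S}(b)\ =\ F_X(b)+\sum_{x\in S}g(x),\tag{1}$$
with equality exactly when $a$ is a centroid of $S$ and $b$ is a centroid of $X\setminus S$.

## 3. One-dimensional case: two candidates

Let $\pi_m$ be the partition of $X=\{x_1<\dots<x_n\}$ into $\{x_1,\dots,x_m\}$ and $\{x_{m+1},\dots,x_n\}$.

**Proposition 1.** For the sizes $s$ and $n-s$, at least one of $\pi_s,\pi_{n-s}$ is optimal.

**Proof:**
Take an optimal partition $\{A,B\}$, named so that its centroids $a,b$ satisfy $a\le b$. The function $g(x)=|x-a|^p-|x-b|^p$ is nondecreasing, since it is the increment of the convex function $|\cdot|^p$ over the interval $[x-b,x-a]$ of fixed length. The right side of (1) equals the optimal cost for $S=A$, and it does not increase when $A$ is replaced by the $|A|$ smallest points. Hence $\pi_{|A|}$ is optimal. □

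## 4. Complexity of constrained 2-clustering on the line

We first show that a sum of four critical values of integer polynomials is either zero or not too small. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. For a square matrix $M$, let $\|M\|$ be the largest sum of the absolute values in a row. This matrix norm is submultiplicative and bounds the modulus of every complex eigenvalue.

**Lemma 2.** Let $p\ge2$ and $H\ge4$. For $i=1,\dots,4$, let $P_i$ be a nonconstant integer polynomial of degree at most $p$ with $\|P_i\|,\|P_i'\|\le H$, and let $c_i$ be a root of $P_i'$. Then $\Delta=\sum_iP_i(c_i)$ satisfies
$$\Delta=0\qquad\text{or}\qquad|\Delta|\ge H^{-6p^5}.$$

**Proof:**
Let $d_i\ge1$ be the degree of $P_i'$ and $a_i$ its leading coefficient. Form the column vector
$$v=\bigl(c_1^{e_1}c_2^{e_2}c_3^{e_3}c_4^{e_4}\bigr)_{0\le e_i<d_i}.$$
It has $D\le p^4$ entries, and it is nonzero because one entry is $1$.

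Multiplying an entry by $c_i$ gives another entry, unless the exponent of $c_i$ reaches $d_i$. In that case we use $P_i'(c_i)=0$, divided by $a_i$, to express $c_i^{d_i}$ through lower powers. Thus $c_iv=M_iv$ for a $D\times D$ matrix $M_i$ such that $a_iM_i$ has integer entries and $\|M_i\|\le H$.

Put $q=|a_1a_2a_3a_4|^p\le H^{4p}$. Then $T=q\sum_iP_i(M_i)$ is an integer matrix, and
$$Tv=q\Delta\,v,\qquad \|T\|\le 4qH^{p+1}\le H^{6p}.$$
Suppose $\Delta\ne0$. The product of the nonzero eigenvalues of $T$, counted with multiplicity, is up to sign the lowest nonzero coefficient of its characteristic polynomial. It is therefore a nonzero integer. One factor is $q\Delta$, and there are at most $D-1$ others, so
$$1\le q|\Delta|\,(H^{6p})^{D-1}\le|\Delta|\,H^{6p^5}.\qquad\square$$

It now suffices to restrict the centres to a fine grid.

**Theorem 3.** There is a polynomial time algorithm for Uniform 2-SCC-1.

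**Proof:**
Set $H=pn(x_n+1)^p$ and $N=H^{6p^5+1}$. For a cluster $Y$ define
$$\bar W(Y)=\min\{F_Y(j/N): j=0,1,\dots,Nx_n\},$$
and let $\bar W(\pi)$ be the sum of these values over the clusters of $\pi$. The algorithm outputs whichever of $\pi_s,\pi_{n-s}$ has the smaller $\bar W$, breaking a tie arbitrarily.

*Running time.* By convexity, the differences $F_Y((j+1)/N)-F_Y(j/N)$ are nondecreasing in $j$, and the one at $j=Nx_n$ is positive. The minimum defining $\bar W(Y)$ is attained at the first $j$ with a nonnegative difference. Binary search finds this $j$ in $O(\log(Nx_n))=O(p^6\log x_n)$ steps, where we use $2\le n\le x_n$. Each step evaluates and compares two integers of the form
$$N^pF_Y(j/N)=\sum_{y\in Y}|j-Ny|^p,$$
which have $O(p^7\log x_n)$ bits. Since $p$ is in unary, the total time is polynomial.

*Correctness.* Let $\pi$ be the output and $\pi'$ the other candidate. By Proposition 1, it is enough to show that $\Delta=W(\pi)-W(\pi')\le0$. If $p=1$, each $F_Y$ is piecewise linear and attains its minimum at a point of $Y$, so $\bar W=W$ and we are done. Assume $p\ge2$.

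Each centroid lies in $[0,x_n]$, within $1/N$ of a grid point, and $|F_Y'|\le p|Y|x_n^{p-1}$ on that interval. Consequently
$$W(\pi)\le\bar W(\pi)\le\bar W(\pi')\le W(\pi')+\frac{pn\,x_n^{p-1}}{N},$$
which gives
$$\Delta<H/N=H^{-6p^5}.\tag{2}$$

Now fix a cluster $Y$ and an interval $[m,m+1]$ containing $C_Y$, with $m$ an integer. As the data are integers, $F_Y$ agrees on this interval with a polynomial $P_Y(t)=\sum_{y\in Y}\pm(t-y)^p$. This polynomial is nonconstant by strict convexity, and $\|P_Y\|,\|P_Y'\|\le H$. Moreover
$$P_Y(C_Y)=W(Y),\qquad P_Y'(C_Y)=F_Y'(C_Y)=0.$$
The second identity holds at an endpoint too, because $F_Y$ is differentiable.

Apply Lemma 2 to the polynomials $P_Y$ for $Y\in\pi$ and $-P_Y$ for $Y\in\pi'$. It gives $\Delta=0$ or $|\Delta|\ge H^{-6p^5}$. By (2), we conclude that $\Delta\le0$. □

## 5. Separation results

The structural results bypassed above [2, Theorems 4 and 6] follow from the equality case of (1). The first proof below is a condensed form of the exchange argument of [2]. Here $p>1$ is any real number, and the points have real coordinates.

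**Theorem 4.** Let $\{A,B\}$ be an optimal partition of $X\subset\mathbb R^d$ with prescribed sizes, and let $a,b$ be its centroids. Then $a\ne b$, and for some real $c$ we have $g<c$ on $A$ and $g>c$ on $B$.

**Proof:**
Suppose $g(u)\ge g(w)$ for some $u\in A$ and $w\in B$, and put $S=(A\setminus\{u\})\cup\{w\}$. The right side of (1) is then at most the optimal cost, so equality holds in (1). Hence $a$ minimizes both $F_A$ and $F_S$, and the gradient of
$$F_A(t)-F_S(t)=\|t-u\|_p^p-\|t-w\|_p^p$$
vanishes at $a$. The derivative of $|\cdot|^p$ is injective, so $u$ and $w$ agree in every coordinate, a contradiction. Thus $\max_Ag<\min_Bg$. This provides $c$, and it excludes $a=b$, for which $g$ would be identically zero. □

**Corollary 5. (String Property)** In dimension 1, every cluster of an optimal partition with prescribed sizes $m_1,\dots,m_k$ consists of consecutive points of $X$.

**Proof:**
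Any two of the clusters form an optimal partition of their union. Their function $g$ is monotone, as in Proposition 1, so by Theorem 4 one of them lies entirely to the left of the other. □

## 6. Conclusions

Exact size constrained 2-clustering on the line rests on two elementary facts. Some optimal solution cuts the sorted input at one of two places. The difference between the two costs, suitably scaled, is an eigenvalue of an integer matrix whose description has polynomial length. Rounding the centres to polynomially many bits therefore cannot reverse a strict inequality between these costs.

We have not tried to optimize the exponents. The integrality of $p$ is essential to the argument, since it makes $F_Y$ piecewise polynomial. For $p=3/2$, even locating a centroid is at least as hard as comparing sums of square roots [2, Theorem 12], and our method does not address that case.

## References

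[1] Aurenhammer, F., Hoffmann, F., Aronov, B.: Minkowski-type theorems and least-squares clustering, *Algorithmica*, **20**, 1998, 61–76.

[2] Bertoni, A., Goldwurm, M., Lin, J., Saccà, F.: Size constrained distance clustering: separation properties and some complexity results, *Fundamenta Informaticae*, **115**(1), 2012, 125–139.

[3] Burnikel, C., Fleischer, R., Mehlhorn, K., Schirra, S.: A strong and easily computable separation bound for arithmetic expressions involving radicals, *Algorithmica*, **27**, 2000, 87–99.

[4] Burnikel, C., Funke, S., Mehlhorn, K., Schirra, S., Schmitt, S.: A separation bound for real algebraic expressions, *Proc. 9th European Symposium on Algorithms (ESA)*, Springer, 2001.

[5] Canny, J.: *The Complexity of Robot Motion Planning*, MIT Press, 1988.

[6] Fisher, W. D.: On grouping for maximum homogeneity, *Journal of the American Statistical Association*, **53**(284), 1958, 789–798.

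[7] Hoffman, A. J.: On simple linear programming problems, in: *Convexity*, vol. 7 of *Proceedings of Symposia in Pure Mathematics*, American Mathematical Society, 1963, 317–327.

[8] Lin, J.: *Exact Algorithms for Size Constrained Clustering*, Ph.D. Thesis, University of Milan, 2012.

[9] Lin, J., Bertoni, A., Goldwurm, M.: Exact algorithms for size constrained 2-clustering in the plane, *Theoretical Computer Science*, **629**, 2016, 80–95.

[10] Marcus, D. A.: *Number Fields*, Springer, 1977.

[11] Novick, B.: Norm statistics and the complexity of clustering problems, *Discrete Applied Mathematics*, **157**, 2009, 1831–1839.
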